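# Tight Bounds on Certificates of Non-Membership for Classes of Read-Once Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M_B(n)$ be the number of values of an $n$-variable Boolean function needed, in the worst case, to prove that it is not read-once over a finite basis $B$. For the basis $\{\&,\vee,\neg\}$ augmented with $x_1\dots x_s\vee\overline x_1\dots\overline x_s$, Chistikov, Fedorova and Voronenko proved that $M_B(n)=\Omega(n^{s-1})$, and the best upper bound for $s\ge3$ was $O(n^s)$. We show that $M_B(n)=\binom n{s-1}+O(n^{s-2})$ for every $s\ge3$, and that $M_B(n)=2n+O(1)$ for $s=2$. The same formulas hold for the basis of all $s$-variable functions. We also characterize the finite bases for which $M_B(n)$ is bounded. For every other basis we show that $M_B(n)$ is at least linear, and we determine it to within a factor $O(n)$. The main tool is a structure theorem: over any finite basis, every large minimal forbidden projection is a function of boundedly many variables with its values inverted at two opposite strings.

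**Keywords:** certificate of non-membership, read-once function, forbidden projection.

## 1 Introduction

Alice claims that a Boolean function $f$ cannot be written as a formula over a basis $B$ in which each variable occurs at most once. Bob has unlimited computing power and can look up any value of $f$. Alice names some input strings, and Bob accepts if no such formula agrees with $f$ on all of them. How many strings must she name, and how does the answer depend on $B$?

A set of strings that convinces Bob is a *certificate of non-membership*. We write $M_B(n)$ for the worst-case size of a smallest certificate for an $n$-variable function. Three kinds of bases play a special role:

- the standard basis $B_0=\{\&,\vee,\neg\}$;
- its extensions $B^{(s)}=B_0\cup\{h_{\mathsf t}^{(s)}\}$, where $h_{\mathsf t}^{(s)}=x_1\dots x_s\vee\overline x_1\dots\overline x_s$;
- the bases $P_s$ of all $s$-variable functions.

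**Related work.** Certificates characterize the query complexity of exact learning, as shown by Hegedűs [5] and by Hellerstein et al. [6]. Our starting point is the paper of Chistikov, Fedorova and Voronenko [3], who proved that
$$M_{B_0}(n)\le6,\qquad M_{B^{(s)}}(n)=\Omega(n^{s-1}),\qquad n-1\le M_{B^{(2)}}(n)\le2n+3 .$$
Voronenko and Kaftan [14] then proved that $M_{P_s}(n)=O(n^s)$. For $s\ge3$ this left the exponent undetermined.

The upper bound for $B^{(2)}$ in [3] relies on explicit lists of minimal forbidden projections, found by Stetsenko [12] for $B_0$ and by Peryazev [9] for $B^{(2)}$. Criteria for being read-once over $B_0$ extended by one function from Stetsenko's list were obtained basis by basis by Peryazev and Sharankhaev [10,11]. We know of no earlier description of forbidden projections that covers all finite bases.

The authors of [3] asked whether $M_B(n)$ is unbounded whenever a function from Stetsenko's list is added to $B_0$, and what happens for monotone bases. For one non-unate family in the list the order of growth is $\Theta(n)$, by a result of Voronenko [13]; see also [8]. For the monotone functions in the list, Kaftan [7] proved unboundedness, with the lower bound $\Omega(\log n)$.

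**Our contribution.** In section 3 we show that, over any finite basis, all but finitely many minimal forbidden projections have the form $g\oplus h_{\mathsf t}^{(n)}$ up to negation of variables, where $g$ depends on boundedly many variables.

Section 4 contains the main result. For both $B=B^{(s)}$ and $B=P_s$,
$$M_B(n)=\binom n{s-1}+O(n^{s-2})\quad(s\ge3),\qquad M_B(n)=2n+O(1)\quad(s=2).$$
This determines the exponent and the leading constant for every $s$. The new half is the upper bound when $s\ge3$ and the lower bound when $s=2$.

In section 5 we treat arbitrary finite bases. We characterize those with $M_B(n)=O(1)$, which include all monotone bases. For the others we prove that $M_B(n)=\Omega(n)$, and that $M_B(n)$ lies between $\Omega(n^{\tau-1})$ and $O(n^\tau)$ for an explicit parameter $\tau=\tau(B)$. Both orders occur for every $\tau\ge2$. In particular, the logarithmic bound of [7] improves to the tight bound $\Theta(n)$.

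## 2 Definitions and Notation

We follow the terminology of [3]. A *basis* $B$ is a finite set of Boolean functions. Throughout, $l\ge2$ is an upper bound on their number of arguments (the *fan-in*), and constants in asymptotic notation may depend on $l$.

A function is *read-once* over $B$ if it is expressed by a formula over $B\cup\{0,1\}$ with no repeated variable, and *read-many* otherwise. The class of read-once functions is denoted $\mathrm{ROF}[B]$. Members of $\mathrm{ROF}[P_l]$ are called *$l$-read-once*.

A *certificate* for a read-many function $f$ is a set of strings on which no member of $\mathrm{ROF}[B]$ coincides with $f$. The least size of a certificate is $M_B(f)$, and $M_B(n)$ is the maximum of $M_B(f)$ over $n$-variable read-many functions.

A *projection* is obtained by substituting constants for variables, and is *proper* if at least one variable is fixed. We write $f^x_c$ for the result of setting $x=c$. A read-many function is *minimal* if all its proper projections are read-once. Two functions are *similar* if they differ by permuting and negating variables and possibly negating the output. A function is *unate* if it is similar to a monotone function.

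A certificate for a projection of $f$ yields one for $f$, so it suffices to prove upper bounds for minimal functions. Adding an irrelevant variable does not decrease $M_B(f)$, so $M_B(n)$ is nondecreasing. A certificate with respect to a class is also a certificate with respect to every subclass.

The all-zero and all-one strings $\mathbf0,\mathbf1$ are called *constant*, and $\mathbf e_i$ is the $i$th unit string. For a set $X$ of variables, $\mathrm{AND}(X)$ is their conjunction, $\mathrm{OR}(X)$ their disjunction, and $\mathrm{NOR}(X)$ the negation of the latter. A variable is *sensitive* for $f$ at a string if flipping it there changes the value of $f$. It is *relevant* if it is sensitive somewhere.

**Trees.** Consider an $l$-read-once function with at least two relevant variables. After absorbing constants and negations and deleting unused inputs, its formula becomes a *tree*. The leaves are exactly the relevant variables. Every internal node, or *gate*, has between $2$ and $l$ children and depends on all of them.

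We identify a node $v$ with the function it computes and write $V(v)$ for the set of its leaves. Flipping a sensitive variable flips exactly the nodes on its path to the root. If a tree has more than $t\ge1$ leaves, then a lowest node $v$ with more than $t$ leaves satisfies
$$t<|V(v)|\le lt.\tag{1}$$

**Traces and modules.** A *trace* of $f$ on a set $Z$ of variables is a projection obtained by fixing all variables outside $Z$. The set of these traces is $\mathrm{Tr}_Z(f)$.

A set $A$ is a *module* of $f$ if $f=F(u(A),R)$, where $R$ denotes the remaining variables. Equivalently, $\mathrm{Tr}_A(f)\subseteq\{0,1,u,\overline u\}$ for some $u$. Hence $\mathrm{Tr}_Z(f)$ determines which variables of $Z$ are relevant and which subsets of $Z$ are modules. Every set $V(v)$ in a tree is a module. A function of $n\ge3$ variables is *prime* if it has no module $A$ with $2\le|A|<n$. All variables of a prime function are relevant.

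We use two facts. The first follows directly from the description by traces. The second is Ashenhurst's theorem [1]; see also [2].

**(M1)** Let $h=F(u(U),R)$, where $u$ is non-constant and $F$ depends on its first argument. A subset of $U$ is a module of $h$ if and only if it is a module of $u$. A subset of $R$ is a module of $h$ if and only if it is a module of $F$.

**(M2)** Let $A,A'$ be modules consisting of relevant variables. If $A\cap A'$, $A\setminus A'$ and $A'\setminus A$ are all nonempty, then these three sets and the symmetric difference of $A$ and $A'$ are modules.

## 3 Minimal read-many functions

The goal of this section is the following theorem.

**Theorem 1.** *For every $l\ge2$ there is an $n_0$ with the following property. Let $f$ be a minimal read-many function of $n\ge n_0$ variables over a basis of fan-in at most $l$. Then, after permuting and negating variables,*
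$$f=g(x_1,\dots,x_k)\oplus h_{\mathsf t}^{(n)}(x_1,\dots,x_n),\qquad k=2l^2,$$
*for some function $g$, which need not depend on all its variables.*

For example, the three infinite families in Stetsenko's list arise when $g$ is a constant, a literal, and a conjunction of two literals.

We first find a bounded set of variables on which every substitution for another variable loses a trace. Ramsey's theorem then produces a large set $X$ on which $f$ depends only through $\mathrm{AND}(X)$ and $\mathrm{NOR}(X)$, and minimality does the rest. A Ramsey-type result of a related kind for prime graphs appears in [4].

**Lemma 1.** *A minimal read-many function $f$ of $n\ge3$ variables is prime.*

*Proof.* By minimality, all variables are relevant. Suppose that $f=F(u(A),R)$ with $2\le|A|<n$. Replacing $u$ by $\overline u$ and adjusting $F$ if necessary, we may assume that $u$ is a projection of $f$. Then $u$ is read-once.

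The function $u$ has a projection $x$ or $\overline x$. Accordingly, $F(x,R)$ or $F(\overline x,R)$ is a proper projection of $f$. In the second case negation is read-once, being a projection of $u$. So $F$ is read-once in both cases, and hence so is $f$, a contradiction. □

**Lemma 2.** *Let $h$ be $l$-read-once with a fixed tree, let $z$ be a leaf, and let $c\in\{0,1\}$. Let $A$ be a module of $h^z_c$ consisting of variables relevant to $h^z_c$. Suppose that no subset of $A$ with at least two elements is a module of $h$. Then for every node $v$:*

(a) *if $z\notin V(v)$, then $|V(v)\cap A|\le1$;*

(b) *if $z\in V(v)$ and $1\le|V(v)\cap A|\le|A|-2$, then all variables relevant to $v^z_c$ belong to $A$.*

*Proof.* Write $h=F(v,R)$.

(a) Suppose that $|V(v)\cap A|\ge2$. Then $F^z_c$ depends on its first argument, so $V(v)$ is a module of $h^z_c$ consisting of relevant variables. The set $V(v)\cap A$ is a module of $h^z_c$, either trivially or by (M2). By (M1) it is a module of $v$, and hence of $h$, a contradiction.

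(b) Let $W$ be the set of variables relevant to $v^z_c$. It is a module of $h^z_c=F(v^z_c,R)$ consisting of relevant variables, and $W\cap A=V(v)\cap A\ne\emptyset$. If $W\not\subseteq A$, then (M2) shows that $A\setminus W=A\cap R$ is a module of $h^z_c$. By (M1) it is a module of $F$, and hence of $h$. It has at least two elements, a contradiction. □

**Lemma 3.** *A minimal read-many function $f$ with sufficiently many variables has a nonempty set $Z$ of $O(1)$ variables such that $\mathrm{Tr}_Z(f^x_b)\ne\mathrm{Tr}_Z(f)$ for all $x\notin Z$ and $b\in\{0,1\}$.*

*Proof.* Take any variable $z$ and choose $c$ so that $f^z_c$ has at least $(n-1)/2$ relevant variables. By (1), $f^z_c$ has a module $A$ of relevant variables with
$$l^2+2l<|A|\le l(l^2+2l).$$
For each $w\in A$ and $d\in\{0,1\}$ such that $f^w_d$ has more than $l$ relevant variables, choose in the same way a module $A_{w,d}$ of relevant variables of $f^w_d$ with $l<|A_{w,d}|\le l^2$. Let $Z$ be the union of $\{z\}$, $A$ and all the sets $A_{w,d}$.

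Suppose that the $l$-read-once function $h=f^x_b$, where $x\notin Z$, has the same traces on $Z$ as $f$. By Lemma 1, all variables of $Z$ are relevant to $h$, and no subset of $Z$ with at least two elements is a module of $h$. Moreover, $A$ and $A_{w,d}$ are modules of relevant variables of $h^z_c$ and $h^w_d$, respectively. So Lemma 2 applies to all these modules.

Let $z=v_0,v_1,\dots$ be the path from $z$ to the root in a tree of $h$. By Lemma 2(a), the numbers $a_j=|V(v_j)\cap A|$ grow from $0$ to $|A|$ in steps of at most $l-1$. The first increase after they exceed $l^2$ gives an index $j$ with
$$l^2<a_{j-1}<a_j\le l^2+2l-2\le|A|-2 .$$
Some child $u\ne v_{j-1}$ of $v_j$ contains a variable $w\in A$. Since $w$ is relevant to $(v_j)^z_c$, so are all variables of $u$. They all belong to $A$ by Lemma 2(b). By Lemma 2(a), $u$ is therefore the leaf $w$.

Choose $d$ so that the gate $v_j$ still depends on its child $v_{j-1}$ when $w=d$. Then all variables of $V(v_{j-1})$ are relevant to $(v_i)^w_d$ for every $i\ge j$. In particular they are relevant to $f^w_d$, so $A'=A_{w,d}$ is defined.

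Take the first node $v_i$ of the path $w,v_j,v_{j+1},\dots$ that contains a variable of $A'$. By Lemma 2(a) it contains at most $l-1\le|A'|-2$ of them. Lemma 2(b) now gives $V(v_{j-1})\subseteq A'$. This is impossible, because $|V(v_{j-1})|>l^2\ge|A'|$. □

The next lemma shows what happens when many different substitutions into a read-once function lose the same trace.

**Lemma 4.** *Let $h$ be $l$-read-once, and let $Z\neq\emptyset$ and $X$ be disjoint sets of its variables with $|X|>5l|Z|$. Suppose that some trace of $h$ on $Z$ is produced only by assignments that set all variables of $X$ to $c$. Then there are distinct $x,x'\in X$ such that $x'$ is irrelevant to $h^x_{\overline c}$.*

*Proof.* Let $\alpha$ be an assignment producing this trace. Flipping any variable of $X$ in $\alpha$ changes the trace, so all these variables are relevant. In a tree of $h$, *mark* the nodes that contain a variable of $Z$.

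Suppose that an unmarked node $u$ contains two variables $x,x'\in X$. Every assignment to $V(u)$ with $x=\overline c$ gives $u$ a value different from its value under $\alpha$, since otherwise it could be pasted into $\alpha$ without changing the trace. So $u^x_{\overline c}$ is constant, and we are done.

Otherwise the root is marked. Attach each variable of $X$ to its lowest marked ancestor. Each gate receives fewer than $l$ variables, so more than $5|Z|$ gates receive one. Fewer than $|Z|$ gates have two or more marked children, and the other marked gates form fewer than $2|Z|$ upward paths. Hence one of these paths contains three gates with attached variables. Let $x'$ be attached to the lowest of the three, and let $x_1,x_2$ be attached to the other two, $v_1$ and $v_2$.

Once its unmarked children are evaluated, each gate of the path computes a unary function of its marked child. Under $\alpha$, all these functions above the gate of $x'$ are bijections, because flipping $x'$ changes the trace.

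Suppose that for both $i=1,2$ the variables in the unmarked children of $v_i$ have an assignment with $x_i=\overline c$ under which $v_i$ computes a bijection. Pasting either assignment into $\alpha$ must change the trace, so each of them negates the bijection computed under $\alpha$. Pasting both then leaves the trace unchanged, because the two negations cancel. This contradicts the hypothesis.

Hence, for some $i$, setting $x_i=\overline c$ makes $v_i$ independent of its marked child. This makes $x'$ irrelevant. □

**Lemma 5.** *Fix $t\ge4$. A minimal read-many function $f$ with sufficiently many variables has a set $X$ of $t$ variables such that all non-constant assignments to $X$ give the same projection.*

*Proof.* Take $Z$ from Lemma 3. For every $x\notin Z$ there are traces $p^0,p^1\in\mathrm{Tr}_Z(f)$ such that $p^c$ is produced only when $x=c$. There are boundedly many possible pairs $(p^0,p^1)$, so $\Omega(n)$ variables share the same pair. Order these variables linearly.

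A *pattern* is an ordering of the three symbols $0,1,*$. It *holds* for an increasing triple of variables if, after the two constants are substituted into $f$, the variable in the position of $*$ is irrelevant. By Ramsey's theorem there is a subset $X'$ in which each of the six patterns holds either for all triples or for none. Its size tends to infinity with $n$.

Fix $c$, and let $x$ be the first variable of $X'$. Apply Lemma 4 to $f^x_c$, the trace $p^c$ and the set $X'\setminus\{x\}$. It shows that $(c,\overline c,*)$ or $(c,*,\overline c)$ holds. Using the last variable and the trace $p^{\overline c}$ instead shows that $(*,c,\overline c)$ or $(c,*,\overline c)$ holds. Thus, for each $c$,
$$(c,*,\overline c)\text{ holds, or both }(c,\overline c,*)\text{ and }(*,c,\overline c)\text{ hold.}\tag{2}$$

Shrink $X'$ to $t+3$ variables, and obtain $X$ by removing the first two and the last one. Call two assignments to $X'$ *equivalent* if they give the same projection of $f$. We must show that, for any fixed values of the three outer variables, all assignments that are non-constant on $X$ are equivalent.

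*Case 1: both $(0,*,1)$ and $(1,*,0)$ hold.* Then any position lying between two different values can be changed freely. If the first and last variables of $X'$ have different values, we are done. If both equal $a$, some variable of $X$ equals $\overline a$, and all the other variables of $X$ can be changed to $\overline a$.

*Case 2: for some $c$, both $(c,\overline c,*)$ and $(*,c,\overline c)$ hold.* Say that an assignment has *type $c$* if, within $X$, some $c$ precedes some $\overline c$. In such an assignment we may overwrite the first two positions of $X'$ by $c,\overline c$, and then all the other positions by $0$. So all assignments of type $c$ are equivalent.

Any other assignment that is non-constant on $X$ has the form $\overline c\dots\overline c\,c\dots c$ there. We claim that it is equivalent to the one with $\overline c\,c\,\overline c\,c\dots c$ on $X$, which has type $c$. If $(\overline c,*,c)$ holds, this is immediate. Otherwise, by (2) and the preceding paragraph, all assignments of type $\overline c$ are equivalent, and both assignments have that type.

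By (2), the two cases are exhaustive. □

**Lemma 6.** *Let $|X|>l$, and let $g,a,b$ be functions of variables outside $X$ with $a\not\equiv0$ and $b\not\equiv0$. Then $g\oplus a\cdot\mathrm{AND}(X)\oplus b\cdot\mathrm{NOR}(X)$ is not $l$-read-once.*

*Proof.* On any pair $x,x'\in X$ the function has the traces $xx'$ and $\overline x\,\overline{x}{}'$, up to negating the output. So the variables of $X$ are relevant, and no two of them form a module.

Suppose that there is a tree, and let $v$ be a lowest node containing at least two variables of $X$. It contains at most $l$ of them, so we can choose $x\in X\cap V(v)$ and $x'\in X\setminus V(v)$. The function is symmetric in $X$, so replacing $x$ by $x'$ in $V(v)$ gives another module. By (M2), $\{x,x'\}$ is a module, a contradiction. □

*Proof (of Theorem 1).* Lemma 5 with $t=l+2$ gives
$$f=g\oplus a\cdot\mathrm{AND}(X)\oplus b\cdot\mathrm{NOR}(X),$$
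where $g,a,b$ are functions of the other variables. Neither $a$ nor $b$ is identically zero, since $X$ is not a module.

Let $a(\beta)=b(\gamma)=1$. If $\beta$ and $\gamma$ agreed in some position, fixing that position would give a proper projection that is read-many by Lemma 6. So $\gamma=\overline\beta$ for every such pair, and hence $\beta$ and $\gamma$ are unique. After negating variables we have $\beta=\mathbf1$ and $f=g\oplus h_{\mathsf t}^{(n)}$. Proper projections remain $l$-read-once under these negations.

Let $Y$ be the set of variables relevant to $g$, and suppose that $|Y|>2l^2$. Take $z\in X$, and set all variables outside $Y\cup\{z\}$ to $1$, or all to $0$. We obtain the $l$-read-once functions
$$G_1=g\oplus z\cdot\mathrm{AND}(Y),\qquad G_0=g\oplus\overline z\cdot\mathrm{NOR}(Y).$$
Lemma 6 applied to $G_0$ shows that
$$\text{if }g\text{ depends on }U\subseteq Y\text{ only through }\mathrm{AND}(U),\text{ then }|U|\le l.\tag{3}$$

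Consider a tree of $G_1$. The variable $z$ is sensitive exactly when all variables of $Y$ equal $1$. So a node $u$ not containing $z$ takes the value $u(\mathbf1)$ only at $\mathbf1$. Therefore $g=(G_1)^z_0$ depends on $V(u)$ only through $\mathrm{AND}(V(u))$, and $|V(u)|\le l$ by (3).

As $v$ moves down from the root to $z$, the set $U=Y\setminus V(v)$ thus grows by at most $l(l-1)$ elements per step. Stop when $l<|U|\le l^2$, and write $G_1=F(v,U)$. If $U$ is assigned a string other than $\mathbf1$, then $F$ does not depend on $v$. Otherwise $z$ would be sensitive with this assignment and the rest of $Y$ set to $1$. Hence every assignment to $U$ other than $\mathbf1$ determines the value of $g$.

Symmetrically, there is a set $U'\subseteq Y$ with $l<|U'|\le l^2$ such that every assignment to $U'$ other than $\mathbf0$ determines the value of $g$.

If $U\cap U'\ne\emptyset$, then every assignment to $U\cup U'$ determines $g$, contrary to $|Y|>2l^2$. So $U$ and $U'$ are disjoint. Whenever $U$ is not assigned $\mathbf1$, we may therefore reset $U'$ to $\mathbf1$ without changing $g$. Hence $g$ has the same value on all strings with $\mathrm{AND}(U)=0$, which contradicts (3). □

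## 4 Certificates for extended bases

We first treat fan-in at least three.

**Theorem 2.** *If $B$ has fan-in at most $l$, where $l\ge3$, then*
$$M_B(n)\le\binom n{l-1}+O(n^{l-2}).$$

**Corollary.** *Let $s\ge3$, and let $B$ be a basis of fan-in $s$ with $\mathrm{ROF}[B]\supseteq B^{(s)}$, such as $B^{(s)}$ or $P_s$. Then*
$$M_B(n)=\binom n{s-1}+O(n^{s-2}).$$

*Proof (of Corollary).* By [3, Theorem 2], $M_{B^{(s)}}(h_{\mathsf t}^{(n)})\ge\binom{n-1}{s-1}$ when $n=ms$ and $m\ge2$. By Lemma 6 the function $h_{\mathsf t}^{(n)}$ is read-many over $B$, so the same bound holds for $B$. For other values of $n$, use the monotonicity of $M_B(n)$. □

*Proof (of Theorem 2).* Minimal functions with fewer than $n_0$ variables have certificates of bounded size. For the others we construct a certificate with respect to the larger class $\mathrm{ROF}[P_l]$, which is closed under similarity. By Theorem 1 we may assume that
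$$f(z,y,x)=g(y)\oplus h_{\mathsf t}^{(n)}(z,y,x).$$
Here $z$ is a single variable, $y$ ranges over assignments to a set $Y$ of $2l^2$ variables, and $x$ ranges over assignments to the remaining set $X$. We may assume that $|X|>l$. Put
$$S_1=\{(z,y,x): x\text{ has at most }l-2\text{ ones or at most }l-2\text{ zeros}\},$$
$$S_2=\{(1,\mathbf0,x): x\text{ has exactly }l-1\text{ ones}\}.$$
Then $|S_1|=O(n^{l-2})$ and $|S_2|\le\binom n{l-1}$. Suppose that an $l$-read-once function $h$ agrees with $f$ on $S_1\cup S_2$. Since $l\ge3$, all variables of $X\cup\{z\}$ are sensitive for $h$ at both $\mathbf0$ and $\mathbf1$.

In a tree of $h$, call a node *even* if it has the same value at $\mathbf0$ and $\mathbf1$, and *odd* otherwise. Let $z=v_0,v_1,\dots$ be the path from $z$ to the root. The children of $v_j$ other than $v_{j-1}$ are its *side children*.

If the side children of $v_j$ all take their values at $\mathbf0$, or all take their values at $\mathbf1$, then $v_j$ computes a bijection of $v_{j-1}$. In particular, if $v_{j-1}$ is odd and all side children of $v_j$ are even, then $v_j$ is odd.

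*Case 1: all side children on the path are even.* Then the root is odd. Take $x_1\in X$. Obtain $\alpha$ from $\mathbf0$ by flipping $z$ and $x_1$, and obtain $\beta$ from $\mathbf1$ by flipping $x_1$. These strings give the same values to $z$ and to all side children, so $h(\alpha)=h(\beta)$. Both belong to $S_1$, so $h(\alpha)\ne h(\mathbf0)$ and $h(\beta)\ne h(\mathbf1)$. Hence the root is even, a contradiction.

*Case 2: some side child is odd.* Let $v_j$ be the lowest gate on the path with odd side children, and call them $u_1,\dots,u_r$. Then $1\le r\le l-1$, and $v_{j-1}$ is odd.

If $V(u_i)$ meets $X$, let $D_i$ consist of one variable of $V(u_i)\cap X$. Otherwise let $D_i=V(u_i)$. In both cases, flipping $D_i$ at $\mathbf0$ or at $\mathbf1$ flips $u_i$. Put $D=D_1\cup\dots\cup D_r$, and obtain $\delta$ from $\mathbf0$ by flipping $D\cup\{z\}$.

At $\delta$, the children of $v_j$ have the same values as at $\mathbf1$. The side children of all other gates on the path have the same values as at $\mathbf0$. So $z$ is sensitive for $h$ at $\delta$. It is not sensitive for $f$ there, since $D$ is a nonempty proper subset of $X\cup Y$. As $S_1$ is closed under flipping $z$, it follows that $\delta\notin S_1$.

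This forces $|D\cap X|=l-1$. Hence $r=l-1$, $D\subseteq X$, and $\delta\in S_2$. Therefore $h(\delta)\ne h(\mathbf0)$. The strings $\delta$ and $\mathbf0$ differ only within $V(v_j)$, so
$$v_j(\mathbf1)=v_j(\delta)\ne v_j(\mathbf0).$$

Now obtain $\alpha$ from $\mathbf0$ by flipping $\{z\}\cup(D\setminus D_1)$, and obtain $\beta$ from $\mathbf1$ by flipping $D_1$. These strings give the same values to the children of $v_j$, so $v_j(\alpha)=v_j(\beta)$. Both belong to $S_1$, so $h(\alpha)\ne h(\mathbf0)$ and $h(\beta)\ne h(\mathbf1)$. All the flips are within $V(v_j)$, and hence $v_j(\alpha)\ne v_j(\mathbf0)$ and $v_j(\beta)\ne v_j(\mathbf1)$. Thus $v_j(\mathbf0)=v_j(\mathbf1)$, a contradiction. □

For $s=2$ the classes $\mathrm{ROF}[B^{(2)}]$ and $\mathrm{ROF}[P_2]$ coincide. Here the upper bound $2n+3$ of [3, Theorem 3] turns out to be tight up to an additive constant.

**Theorem 3.** *For every even $n\ge4$, $M_{B^{(2)}}(h_{\mathsf t}^{(n)})\ge2n-21$.*

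**Corollary.** *$2n-23\le M_{B^{(2)}}(n)\le2n+3$ for all $n\ge3$.*

The following lemma combines the averaging over perfect matchings used in [3] with an inductive reduction.

**Lemma 7.** *Let $n\ge2$ be even, and let $T$ be a set of at most $\max(n-2,\,2n-22)$ non-constant $n$-bit strings. Then some $2$-read-once function equals $1$ at $\mathbf0$ and $\mathbf1$ and vanishes on $T$.*

*Proof.* For a uniformly random perfect matching $\mu$ on the variables, let
$$h_\mu=\bigwedge_{ij\in\mu}(x_i\oplus x_j\oplus1).$$
A string with $w$ ones is accepted with probability $0$ if $w$ is odd, and with probability $p_w=(w-1)!!\,(n-w-1)!!/(n-1)!!$ if $w$ is even. Since $p_w=p_{n-w}$ and $p_{w+2}/p_w=(w+1)/(n-w-1)$, we have
$$p_w\le\frac1{n-1}\quad(2\le w\le n-2),\qquad p_w\le\frac3{(n-1)(n-3)}\quad(4\le w\le n-4).$$
For $n\le20$ we have $|T|\le n-2$, and the union bound suffices. We proceed by induction, with $n\ge22$ and $|T|\le2n-22$.

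Call a $2$-read-once function $p$ of a set $I$ of two or four variables a *reducer* if

- $p(\mathbf0)=p(\mathbf1)=1$;
- $p$ vanishes on at least $2|I|$ strings of $T$;
- $p$ vanishes on every string of $T$ that is constant outside $I$.

Given a reducer, restrict the strings of $T$ that it accepts to the variables outside $I$. The induction hypothesis gives a function $h'$ for these restrictions, and $p\,\&\,h'$ is as required.

Form a multigraph on the variables. It has a white edge $ij$ if $\mathbf e_i\oplus\mathbf e_j\in T$, and a black edge $ij$ if $\mathbf1\oplus\mathbf e_i\oplus\mathbf e_j\in T$.

*Case 1: two distinct non-adjacent vertices $i,j$ have degree sum at least $4$.* Then $x_i\oplus x_j\oplus1$ is a reducer.

*Case 2: some vertex $v$ is adjacent to all others.* Select one edge $vj$ for each $j\ne v$. At most $n-21$ strings of $T$ are not selected. For each of them in which one symbol occupies at most four positions, discard one of these positions other than $v$, if there is one.

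At least $20$ vertices other than $v$ are not discarded. Among them choose a set $J$ of three whose selected edges have the same colour. By the symmetry between $0$ and $1$, we may assume that this colour is white. Put $I=J\cup\{v\}$ and $p=x_v\oplus\mathrm{AND}(J)\oplus1$.

The function $p$ vanishes on the $n-4\ge8$ selected edges $vj$ with $j\notin J$. By the choice of $J$, a string of $T$ that is constant outside $I$ must be $\mathbf e_v$, $\mathbf1\oplus\mathbf e_v$, or $\mathbf e_v\oplus\mathbf e_j$ with $j\in J$. The function $p$ vanishes on all of these, so it is a reducer.

*Case 3: neither case applies.* Every vertex has a non-neighbour, so all degrees are at most $3$. The vertices of degree at least $2$ are pairwise adjacent, so there are at most four of them. Hence there are at most $(n+8)/2$ edges. The expected number of strings of $T$ accepted by $h_\mu$ is at most
$$\frac{n+8}{2(n-1)}+\frac{3(2n-22)}{(n-1)(n-3)}<\frac{n+20}{2(n-1)}\le1,$$
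so some $h_\mu$ accepts none. □

Theorem 3 follows from Lemma 7, applied to the non-constant strings of a putative certificate.

## 5 Certificates for arbitrary bases

Call a basis *simple* if all its functions are monotone, or all are affine, or all are read-once over $B_0$.

A non-monotone function has a projection $\overline x$. A non-affine function has a projection similar to $x_1x_2$. To see this, take a shortest monomial of degree at least two in its polynomial over $\mathrm{GF}(2)$. Set the variables outside it to $0$, and all but two of its variables to $1$. Consequently, if $B$ contains a non-monotone function and a non-affine function, then $\mathrm{ROF}[B]$ contains $B_0$ and is closed under similarity. This applies to every non-simple basis.

For a non-simple basis, let $\tau(B)$ be the largest $s\ge1$ with $h_{\mathsf t}^{(s)}\in\mathrm{ROF}[B]$. Here $h_{\mathsf t}^{(1)}=1$, and $\tau(B)\le l$ by Lemma 6. For $s\ge2$ the function $h_{\mathsf t}^{(s)}$ is minimal read-many over $B_0$, so by Lemma 1 any tree for it has a single gate. It is therefore read-once over $B$ exactly when it is similar to a projection of a function in $B$. Thus $\tau(B)$ can be read off the basis.

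**Theorem 4.** *If $B$ is simple, then $M_B(n)=O(1)$. Otherwise, with $\tau=\tau(B)$,*
$$M_B(n)=\Omega\big(n^{\max(1,\,\tau-1)}\big)\qquad\text{and}\qquad M_B(n)\le\sum_{i=0}^{\tau}\binom ni+O(1).$$

**Corollary.** *$M_B(n)=\Theta(n)$ for every non-simple basis of unate functions. In particular, this holds for $B_0\cup\{h\}$, where $h$ is any monotone function from Stetsenko's list.*

*Proof (of Corollary).* Projections of unate functions are unate, and $h_{\mathsf t}^{(s)}$ is not unate for $s\ge2$. So $\tau=1$. □

We begin with the upper bounds.

**Lemma 8.** *If $B$ is simple, then $M_B(n)=O(1)$. Otherwise $M_B(n)\le\sum_{i\le\tau}\binom ni+O(1)$.*

*Proof.* It suffices to consider a minimal read-many function $f$ with many variables. By Theorem 1, $f$ is obtained from a function of a set $Y$ of $2l^2$ variables by inverting its values at two opposite strings $\beta$ and $\overline\beta$. All variables outside $Y$ are sensitive at both strings.

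Choose a set $X$ of $5l|Y|+1$ variables outside $Y$. Let $S_0$ consist of $\beta$, $\overline\beta$, and the strings obtained from them by flipping one variable of $X$. Then $|S_0|=O(1)$.

*Non-simple bases.* By closure under similarity, we may assume that $\beta=\mathbf1$. Add to $S_0$ all strings that vanish on $Y$ and have at most $\tau$ ones. Suppose that $h\in\mathrm{ROF}[B]$ agrees with $f$ on the resulting set.

We claim that $h(\alpha)\ne h(\mathbf0)$ for every $\alpha\ne\mathbf0$ vanishing on $Y$. Otherwise take a counterexample with the least number $r$ of ones. Then $r>\tau$, and fixing its zeros turns $h$ into $h_{\mathsf t}^{(r)}$ or its negation. This contradicts the definition of $\tau$.

So the trace on $Y$ given by the all-zero assignment is produced by no other assignment. By Lemma 4, some $x'\in X$ is irrelevant to $h^x_1$ for another $x\in X$. But $x'$ is sensitive for $h$ at $\mathbf1$, a contradiction.

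*Monotone bases.* All one-variable projections of $f$ are monotone, so $f$ is monotone. Every variable outside $Y$ therefore has the value $f(\beta)$ in $\beta$. Exchanging $\beta$ and $\overline\beta$ if necessary, we may assume that $f(\beta)=1$ and that $\beta$ equals $1$ outside $Y$.

Suppose that $h\in\mathrm{ROF}[B]$ agrees with $f$ on $S_0$. Since $h$ is monotone, it vanishes on every string that agrees with $\beta$ on $Y$ and has a zero in $X$. So the trace on $Y$ given by the all-one assignment is produced only when all variables of $X$ equal $1$. By Lemma 4, some $x'\in X$ is irrelevant to $h^x_0$ for another $x\in X$. This contradicts the sensitivity of $x'$ at $\overline\beta$.

*Other simple bases.* If all functions of $B$ are affine, then a minimal read-many function of three or more variables has only affine two-variable projections. It is then affine itself, contrary to Lemma 1. So $M_B(n)\le4$. In the remaining case $\mathrm{ROF}[B]=\mathrm{ROF}[B_0]$, and $M_B(n)\le6$ by [3, Theorem 1]. □

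For the linear lower bound we first organize an arbitrary small set of strings, using Hall's theorem.

**Lemma 9.** *Let $T$ be a set of at most $m$ assignments to a set $X$, let $t\ge1$, and suppose that $|X|\ge2tm+t+1$. Then there are disjoint nonempty sets $K,X_1,\dots,X_t\subseteq X$ of total size at most $2tm+t+1$ such that every string of $T$ is either constant on $X\setminus K$ or non-constant on each $X_j$.*

*Proof.* Form an indexed family $\mathcal F$ containing, for each string of $T$, $t$ copies of its set of ones and $t$ copies of its set of zeros. Let $\mathcal G$ be a maximal subfamily, possibly empty, with $|\bigcup\mathcal G|\le|\mathcal G|$. Put $K=\bigcup\mathcal G$.

By maximality, every nonempty $\mathcal H\subseteq\mathcal F\setminus\mathcal G$ covers more than $|\mathcal H|$ elements outside $K$. By Hall's theorem, $\mathcal F\setminus\mathcal G$ has distinct representatives outside $K$. Let $X_j$ consist of the representatives of the $j$th copies.

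If a string is non-constant on $X\setminus K$, then none of its $2t$ sets belongs to $\mathcal G$, so it is non-constant on every $X_j$. At most $|\mathcal F|\le2tm$ variables have been used. Finally, add one unused variable to each of $K,X_1,\dots,X_t$. □

**Lemma 10.** *If $B$ is not simple, then $M_B(n)=\Omega(n)$.*

*Proof.* We shall apply Lemma 9 with $t=2l$. Call a string of $T$ *low* if it is $0$ outside $K$, *high* if it is $1$ outside $K$, and *mixed* otherwise.

A *control of type $(a,b,c)$* is a function equal to $a$ on low strings, $b$ on mixed strings, and $c$ on high strings. If $b\in\{a,c\}$, a control can be built from any one set $X_j$: it is a constant, $\mathrm{AND}(X_j)$, $\mathrm{OR}(X_j)$, or the negation of one of these. If the values on mixed strings do not matter, it is enough to use a constant or a literal of a *spare* variable, that is, a variable of $X$ outside $K$ and all the $X_j$. Each control below uses its own set $X_j$ or its own spare variable.

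The basis contains a function that is read-many over $B_0$. There are two cases.

*Case 1: this function is not unate.* Then $\mathrm{ROF}[B]$ contains a function $q$ of at most $l$ variables with $q(z,\alpha)=z$ and $q(z,\beta)=\overline z$ for some strings $\alpha,\beta$ (see [3, Lemma 1]). Take $f=h_{\mathsf t}^{(n)}$, let $X$ be the set of all its variables, and let $T$ be any set of $m$ strings.

For each $x_i\in K$, use a copy of $q$ and spare variables to build a function $d_i$ equal to $\overline x_i$ on low strings and to $x_i$ on high strings. Feed one more copy of $q$ with controls, so that its input is $(1,\alpha)$ on low strings, $(0,\alpha)$ on mixed strings, and $(0,\beta)$ on high strings. Its output $E$ equals $1$, $0$ and $1$, respectively. The read-once function $E\,\&\bigwedge_{x_i\in K}d_i$ agrees with $f$ on $T$.

*Case 2: this function is unate.* By [3, Lemma 2] it is similar to a function $q$ with
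$$q(z_1,z_2,\alpha)=z_1z_2,\qquad q(z_1,z_2,\beta)=z_1\vee z_2$$
for some $\alpha,\beta$. (That lemma gives three of the four values in each identity, and unateness forces the fourth.) Take
$$f=y\oplus\overline y\cdot\mathrm{AND}(X)\oplus y\cdot\mathrm{NOR}(X),\qquad|X|=n-1.$$
This function equals $0$ if $X$ is assigned $\mathbf0$, equals $1$ if $X$ is assigned $\mathbf1$, and equals $y$ otherwise. By Lemma 6 it is read-many for large $n$. Given any set of $m$ strings, let $T$ be the set of their restrictions to $X$.

A chain of $|K|-1$ copies of $q$, controlled by spare variables, gives a function $u$ equal to $\mathrm{OR}(K)$ on low strings and to $\mathrm{AND}(K)$ on high strings. With two more copies of $q$ and at most $2l$ controls, build functions $v$ and $h$ as follows.

| | low | mixed | high |
|---|---|---|---|
| $v$ | $q(u,0,\beta)=u$ | $q(u,1,\beta)=1$ | $q(u,1,\alpha)=u$ |
| $h$ | $q(y,v,\alpha)=y\cdot\mathrm{OR}(K)$ | $q(y,v,\alpha)=y$ | $q(y,v,\beta)=y\vee\mathrm{AND}(K)$ |

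Every control here has $b\in\{a,c\}$. The function $h$ is read-once and agrees with $f$ on the given strings.

Both constructions need only $O(m+1)$ variables. So, for a small constant $\varepsilon>0$ and large $n$, no set of at most $\varepsilon n$ strings is a certificate for $f$. □

If $\tau\ge2$, the lower bound $\Omega(n^{\tau-1})$ follows from [3, Theorem 2], exactly as in the corollary to Theorem 2. Together with Lemmas 8 and 10, this proves Theorem 4.

The bases $B^{(s)}$ have $\tau=s$ and attain the lower order in Theorem 4. The upper order is attained too, so neither exponent can be improved in terms of $\tau$ alone.

**Theorem 5.** *For every $s\ge2$ there is a basis $B$ with $\tau(B)=s$ and $M_B(n)=\Theta(n^s)$.*

*Proof.* Let $W,W'$ be blocks of $s$ variables. Let $p(z,W,W')$ equal $1$ exactly on the chain
$$(0,\mathbf0,\mathbf0)<(0,\mathbf1,\mathbf0)<(1,\mathbf1,\mathbf0)<(1,\mathbf1,\mathbf1),$$
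and put $B=B_0\cup\{p\}$.

We have $p(0,W,\mathbf0)=h_{\mathsf t}^{(s)}(W)$. A projection of $p$ similar to $h_{\mathsf t}^{(r)}$ with $r\ge3$ cannot have $2^r-2>4$ ones, so it has exactly two. They must be consecutive in the chain, whence $r\le s$. So $\tau(B)=s$, and $M_B(n)=O(n^s)$ by Theorem 4.

For the lower bound let $n=(2s+1)m$ be large, and let $S$ be a set of at most $\varepsilon n^s$ strings, where $\varepsilon>0$ is small. Call a set of variables *forbidden* if it is the set of ones or the set of zeros of a string in $S$.

Choose disjoint blocks $W_1,\dots,W_{2m}$ one at a time, each uniformly among the non-forbidden $s$-sets of unused variables. Then list the remaining variables in uniformly random order as $z_1,\dots,z_m$. Each block is chosen from at least $\binom ms-2|S|\ge\gamma n^s$ candidates, where $\gamma>0$ depends only on $s$. The read-once function
$$h=\bigwedge_{j=1}^m p(z_j,W_{2j-1},W_{2j})$$
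equals $1$ at $\mathbf0$ and $\mathbf1$.

Fix a non-constant $\alpha\in S$. Let $A$ be the smaller of its sets of ones and zeros, and put $w=|A|$. If $h(\alpha)=1$, then every block lies inside $A$ or outside it. Moreover, if $z_j\in A$, then $W_{2j-1}$ or $W_{2j}$ lies inside $A$. So at least $t=\lceil w/(s+1)\rceil$ blocks lie inside $A$. We bound the probability that $h(\alpha)=1$ in four ranges of $w$.

*Range $w\le s$.* The set $A$ would have to be a block. It is forbidden, so the probability is $0$.

*Range $w=s+1$.* We would have $A=W_i\cup\{z_{\lceil i/2\rceil}\}$ for some $i$. The probability is at most
$$2m\cdot\frac{s+1}{\gamma n^s}\cdot\frac1m=O(n^{-s}).$$

*Range $s+2\le w\le\delta n$.* Here $\delta>0$ is chosen so that $C\delta^{s-1}\le1/2$, where $C=e(s+1)^s/\gamma$. Since $2\le t\le\delta n$, the probability is at most
$$\binom{2m}t\Big(\frac{w^s}{\gamma n^s}\Big)^t\le\big(C(t/n)^{s-1}\big)^t\le C^2(t/n)^{2s-2}\,2^{2-t}=O(n^{2-2s})=O(n^{-s}).$$

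*Range $w>\delta n$.* During the first $\lfloor\delta n/(2s)\rfloor$ steps, both $A$ and its complement contain at least $\delta n/2$ unused variables. So at least $3\eta n^s$ unused $s$-sets meet both, where $\eta>0$ depends only on $s$. If $\varepsilon\le\eta$, each of these steps picks such a set with conditional probability at least $\eta$. The probability that $h(\alpha)=1$ is therefore exponentially small in $n$.

The constants in these estimates do not depend on $\varepsilon$. For small enough $\varepsilon$, the union bound gives an $h$ that agrees with $h_{\mathsf t}^{(n)}$ on $S$. Hence $M_B(n)=\Omega(n^s)$ for these $n$, and by monotonicity for all large $n$. □

## 6 Conclusions and open problems

We have found the asymptotics of the worst-case certificate size for the bases $B^{(s)}$ and $P_s$. It is $2n$ for $s=2$ and $n^{s-1}/(s-1)!$ for $s\ge3$. For an arbitrary finite basis, $M_B(n)$ is bounded if the basis is simple and at least linear otherwise. Together with [13], these results give the order of growth for every extension of $B_0$ by one function from Stetsenko's list. They also answer the question of [3] about monotone bases.

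Two problems remain open. First, for a general basis with $\tau(B)\ge2$ our bounds differ by a factor of order $n$. Is $M_B(n)$ always of order $n^{\tau-1}$ or $n^\tau$, or do intermediate growth rates occur? Second, the threshold $n_0$ in Theorem 1 comes from Ramsey's theorem and is very large, as are the constants in our error terms. Can $n_0$ be taken polynomial in $l$?
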